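\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\head}[1]{\vskip1ex\noindent\textbf{#1.}---}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The largest quantum advantage under metric differential privacy\\ in the high-privacy regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metric differential privacy bounds the privacy loss between two values by $\epsilon$ times their distance. Local differential privacy is the case of the discrete metric. For every finite metric space, we characterize the classical and quantum optimal values of the Holevo information and of the error exponents in symmetric and asymmetric hypothesis testing, to leading order as $\epsilon\to+0$. For each of these utility functions, the largest quantum-to-classical ratio in this limit, over spaces with at most $n$ points, is $(2+o(1))\ln n/\ln\ln n$. The upper bound rests on a new representation of Lipschitz maps into Hilbert space. This representation also closes the gap in the Johnson--Lindenstrauss extension theorem: the best constant for extending Hilbert-valued Lipschitz maps from $n$ points is $(2/\sqrt{\pi}+o(1))\sqrt{\ln n/\ln\ln n}$. Finally, for non-interactive mean estimation in the $d$-dimensional Euclidean unit ball, we determine both minimax risks up to absolute constants for all $\epsilon\le d$. At high privacy and large sample size, quantum messages reduce the risk by the factor $d$.
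\end{abstract}

\section{Introduction}\label{intro}
Under local differential privacy (LDP), each data provider randomizes a private value before sending it to a data collector. Kairouz et al.\ \cite{KOV} described the optimal classical randomizations for many utility functions. If the provider may send a quantum state instead, the optimal utility can be larger.

Yoshida and Hayashi \cite{YH} ruled out such an advantage for binary data. For larger alphabets, Yoshida \cite{Y20} found one for a utility built from Fisher information, and Nam et al.\ \cite{Nam} found one in hypothesis testing. Yoshida \cite{Y26} then solved the high-privacy problem for a class of symmetric utility functions. On an alphabet of size $n$, the ratio of the quantum and classical optimal values tends to
\begin{equation}
\frac{n(n-1)}{2\lfloor n/2\rfloor\lceil n/2\rceil}<2,\label{eqY}
\end{equation}
and the quantum optimum is attained by an isoclinic mechanism. Advantages have since been studied for entanglement-assisted classical messages \cite{Jung} and in a two-party model \cite{AK}.

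LDP protects all pairs of values equally. For data such as locations \cite{Geo} and word embeddings \cite{Text}, it is common to protect nearby values more strongly than distant ones. The resulting notion is metric differential privacy \cite{Metric}. From this point of view, \eqref{eqY} is a number attached to one particular metric space, and three questions arise:
\begin{itemize}
\item which geometric quantities replace \eqref{eqY} on a general metric space,
\item how large the quantum advantage can be on $n$ points, and
\item whether a large advantage occurs in a basic statistical task, with finitely many samples and at a fixed privacy level.
\end{itemize}
We answer the first two in the high-privacy regime, and the third for mean estimation.

\subsection{Main contributions}
We first show that, at high privacy, quantum mechanisms correspond to Lipschitz maps into Hilbert space. Classical mechanisms correspond to mixtures of Lipschitz maps into the real line (Theorem~\ref{thmOpt}). This holds for the Holevo information and both error exponents, and needs no symmetry of the metric or of the hypotheses.

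Our main result is that the largest high-privacy ratio on $n$ points is
\[
(2+o(1))\frac{\ln n}{\ln\ln n}
\]
for each of the three utility functions (Theorem~\ref{thmMain}). Thus the advantage is unbounded, and we identify its growth including the leading constant. Discrete tori attain it asymptotically.

The upper bound is the harder part. A random Gaussian projection gives only $O(\ln n)$. The same projection underlies the theorem of Johnson and Lindenstrauss \cite{JL}, by which a Hilbert-valued Lipschitz map on $n$ points extends to any larger metric space with loss $O(\sqrt{\ln n})$. The known lower bound on this loss has order $\sqrt{\ln n/\ln\ln n}$ (see \cite{JL,MM,NR}), and to our knowledge the gap has remained open. We prove a sharp replacement for the Gaussian projection (Theorem~\ref{thmRep}). It yields our upper bound and also determines the extension constant asymptotically (Corollary~\ref{corJL}).

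Finally, we treat mean estimation in the Euclidean unit ball of $\R^d$ with $N$ providers. For $\epsilon\le1$, the minimax squared error has order $\min\{1,d^2/(N\epsilon^2)\}$ with classical messages and $\min\{1,d/(N\epsilon^2)\}$ with quantum messages. Theorem~\ref{thmMean} gives the rates for all $\epsilon\le d$.

The unbounded advantages above concern metric privacy. They are not claims about ordinary LDP.

\subsection{Structure of this paper}
Section~\ref{pre} sets up the optimization problems, and Section~\ref{main} states their solution in the high-privacy regime. Section~\ref{mean} treats mean estimation. Section~\ref{origin} presents the geometric theorem behind the upper bound, and Section~\ref{conc} lists open problems. The Appendices contain the proofs.

\section{Preliminaries}\label{pre}
Write $[m]=\{1,\ldots,m\}$. We denote the Euclidean norm by $|\cdot|$, the Euclidean inner product by $x\cdot y$, and the operator norm by $\|\cdot\|$. The letter $g$ stands for a standard Gaussian vector or one of its values. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. Quantum systems have finite but unrestricted dimension. The relative entropy and the Chernoff information are
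\[
D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)\quad\text{and}\quad
C(\rho,\sigma)=-\ln\min_{s\in[0,1]}\Tr\rho^s\sigma^{1-s}.
\]

\head{Metric differential privacy}%
Let $(\cX,\dist)$ be a metric space. A family $\vec\rho=(\rho_x)_{x\in\cX}$ of quantum states is an \textit{$\epsilon$-QMDP mechanism} if
\begin{equation}
\rho_x\le e^{\epsilon\dist(x,x')}\rho_{x'}\qquad(x,x'\in\cX).\label{eqMDP}
\end{equation}
Equivalently, the outcome probabilities of every measurement obey the same inequalities. If all $\rho_x$ are diagonal, we call $\vec\rho$ an \textit{$\epsilon$-MDP mechanism}; this is the classical notion of \cite{Metric}. The states in \eqref{eqMDP} have a common support, to which we restrict them. For the discrete metric, \eqref{eqMDP} is quantum LDP.

\head{Formulation of optimization problems}%
An \textit{instance} consists of a finite metric space $\cX$ of diameter at most one and distributions $p_1,\ldots,p_m$ on $\cX$, where $m\ge2$. The bound on the diameter fixes the scale of $\epsilon$. Set $p_0=m^{-1}\sum_ip_i$, and write $\rho_p=\sum_xp(x)\rho_x$. Our utility functions are
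\[
\chi(\vec\rho)=\frac1m\sum_{i\in[m]}D(\rho_{p_i}\|\rho_{p_0}),\quad
A(\vec\rho)=\min_{i\in[m]}D(\rho_{p_i}\|\rho_{p_0}),\quad
S(\vec\rho)=\min_{1\le i<j\le m}C(\rho_{p_i},\rho_{p_j}).
\]
They are the Holevo information, the error exponent for testing $\{p_1,\ldots,p_m\}$ against $p_0$, and the error exponent for identifying one of $p_1,\ldots,p_m$ (see \cite{Nam}). In \cite{Nam,Y26}, the $p_i$ are point masses or smoothed point masses.

For $\Phi\in\{\chi,A,S\}$, let $\OPT_\C(\epsilon;\Phi)$ and $\OPT_\Q(\epsilon;\Phi)$ be the suprema of $\Phi$ over $\epsilon$-MDP and $\epsilon$-QMDP mechanisms, respectively.

\section{Main results}\label{main}
\subsection{Classical and quantum optimal values}
For a map $F\colon\cX\to\R^k$ and a distribution $p$, write $F(p)=\sum_xp(x)F(x)$. The quadratic counterparts of the three utility functions are
\begin{gather*}
\chi^{(2)}(F)=\frac1{2m}\sum_{i\in[m]}|F(p_i)-F(p_0)|^2,\qquad
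A^{(2)}(F)=\frac12\min_{i\in[m]}|F(p_i)-F(p_0)|^2,\\
S^{(2)}(F)=\frac18\min_{1\le i<j\le m}|F(p_i)-F(p_j)|^2.
\end{gather*}
Call $F$ a \textit{line mixture} if $F=(\sqrt{w_1}f_1,\ldots,\sqrt{w_k}f_k)$ for a probability vector $w$ and $1$-Lipschitz functions $f_j\colon\cX\to\R$. Every line mixture is $1$-Lipschitz. With $k$ unrestricted, define
\[
V_\C(\Phi)=\sup_{F:\,\text{line mixture}}\Phi^{(2)}(F)\quad\text{and}\quad
V_\Q(\Phi)=\sup_{F:\,\text{$1$-Lipschitz}}\Phi^{(2)}(F).
\]

\head{Main results (1)}%
These two numbers govern the optimal values, with error factors that do not depend on the instance.

\begin{theorem}\label{thmOpt}
For every instance, every $\Phi\in\{\chi,A,S\}$, every $\epsilon>0$, and $\bullet\in\{\C,\Q\}$,
\[
e^{-3\epsilon}\,V_\bullet(\Phi)\,\epsilon^2\le\OPT_\bullet(\epsilon;\Phi)\le e^{4\epsilon}\,V_\bullet(\Phi)\,\epsilon^2 .
\]
In particular, if $V_\C(\Phi)>0$, then $\OPT_\Q(\epsilon;\Phi)/\OPT_\C(\epsilon;\Phi)\to V_\Q(\Phi)/V_\C(\Phi)$ as $\epsilon\to+0$.
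\end{theorem}

The value $V_\Q(\Phi)$ is a semidefinite program in the Gram matrix of $F$. If the $p_i$ are all the point masses, then $2V_\C(\chi)$ is the largest variance of a $1$-Lipschitz function, known as the spread constant \cite{ABS}. For the discrete metric, this variance is $\lfloor n/2\rfloor\lceil n/2\rceil/n^2$, while the regular simplex gives $2V_\Q(\chi)=(n-1)/(2n)$. We thus recover \eqref{eqY}.

\subsection{Optimal mechanisms}\label{mech}
\head{Clifford mechanisms}%
Let $\gamma_1,\ldots,\gamma_k$ be the first $k$ Jordan--Wigner matrices on $\lceil k/2\rceil$ qubits. They are anticommuting Hermitian unitaries, and their $2^k$ ordered products are orthogonal in the Hilbert--Schmidt inner product. Put $\gamma(v)=\sum_jv_j\gamma_j$, so that $\gamma(v)^2=|v|^2I$. This way of turning vectors into observables is familiar from Tsirelson's work \cite{Tsirelson}.

Given a $1$-Lipschitz map $F$, translate it so that $|F(x)|\le1$ for all $x$, and set
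\begin{equation}
\sigma_x=\frac{I+a\,\gamma(F(x))}{\Tr I},\qquad a=\frac{\epsilon}{1+\epsilon}.\label{eqCliff}
\end{equation}
This mechanism is $\epsilon$-QMDP, because
\[
\sigma_x-\sigma_{x'}\le a\dist(x,x')\frac{I}{\Tr I}\le\frac{a}{1-a}\dist(x,x')\,\sigma_{x'}=\epsilon\dist(x,x')\,\sigma_{x'} .
\]
When the image of $F$ is a centered regular simplex, \eqref{eqCliff} is the optimal isoclinic mechanism of \cite{Y26}, up to the dimension and the choice of noise parameter.

\head{Mixtures of binary mechanisms}%
Given a line mixture, translate each $f_j$ so that $|f_j|\le1$. On input $x$, output $(j,b)\in[k]\times\{\pm1\}$ with probability
\begin{equation}
w_j\,\frac{1+abf_j(x)}{2}.\label{eqBin}
\end{equation}
The same calculation shows that this is $\epsilon$-MDP. The lower bounds in Theorem~\ref{thmOpt} come from \eqref{eqCliff} and \eqref{eqBin}, so these two families are optimal in the high-privacy regime.

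\subsection{The largest quantum advantage}
Let $\Gamma_n(\Phi)$ be the supremum of $V_\Q(\Phi)/V_\C(\Phi)$ over all instances with $|\cX|\le n$ and $V_\C(\Phi)>0$.

\head{Main results (2)}%
The three utility functions have the same extremal behavior.

\begin{theorem}\label{thmMain}
For each $\Phi\in\{\chi,A,S\}$,
\[
\Gamma_n(\Phi)=(2+o(1))\frac{\ln n}{\ln\ln n}\qquad(n\to\infty).
\]
The lower bound holds for subsets of Euclidean space. For $\chi$ and $A$, it holds with the point masses as hypotheses.
\end{theorem}

By Theorem~\ref{thmOpt}, the supremum of $\OPT_\Q/\OPT_\C$ over the same instances is within a factor $e^{7\epsilon}$ of $\Gamma_n(\Phi)$. It therefore has order $\ln n/\ln\ln n$ at every fixed $\epsilon$, with constants depending on $\epsilon$.

\section{Mean estimation beyond the high-privacy regime}\label{mean}
In this section, $\cX$ is the unit ball of $\R^d$ with the Euclidean metric. There are $N$ providers, who hold independent samples from an unknown distribution $P$ on $\cX$. Each provider applies a mechanism once. The mechanisms may differ and may depend on shared randomness. The collector measures all messages jointly and outputs an estimate $\hat\theta$ of the mean $\theta(P)$.

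Let $R_\C$ and $R_\Q$ be the infima of $\sup_P\E|\hat\theta-\theta(P)|^2$ over such protocols with $\epsilon$-MDP and $\epsilon$-QMDP mechanisms, respectively.

\begin{theorem}\label{thmMean}
For all $d,N\ge1$ and $0<\epsilon\le d$,
\[
R_\C\asymp\min\Bigl\{1,\frac{d^2}{N\epsilon^2}\Bigr\}\quad\text{and}\quad
R_\Q\asymp\min\Bigl\{1,\frac{d(1+\epsilon)}{N\epsilon^2}\Bigr\}.
\]
If $d$ is fixed, $\epsilon\to+0$, and $N\epsilon^2\to\infty$, then $N\epsilon^2R_\C\to d^2$ and $N\epsilon^2R_\Q\to d$. The classical statements remain true if each provider may choose a mechanism after seeing the earlier messages.
\end{theorem}

For a small target error, quantum messages thus reduce the required number of providers by a factor of order $d/(1+\epsilon)$. For $\epsilon\le1$, each message consists of $\lceil d/2\rceil$ qubits. The collector only needs to make $d$ successive weak measurements of sums of Pauli observables.

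\section{Geometric origin of quantum advantage}\label{origin}
By Theorem~\ref{thmOpt}, bounding the advantage means reproducing a Hilbert-valued Lipschitz map from real-valued ones. The following theorem does so with asymptotically optimal loss.

\begin{theorem}\label{thmRep}
There are numbers $\lambda_n>0$ with $\lambda_n^2=(2+o(1))\ln n/\ln\ln n$ and the following property. Let $\cX$ be a metric space with at most $n$ points, and let $F\colon\cX\to\R^k$ be $1$-Lipschitz. Then there are $\lambda_n$-Lipschitz functions $f_g\colon\cX\to\R$, depending measurably on $g\in\R^k$, such that
\[
F(x)=\E[f_g(x)\,g]\qquad(x\in\cX).
\]
\end{theorem}

\head{Idea of the proof}%
The linear choice $f_g=g\cdot F$ satisfies the identity, but its Lipschitz constant can have order $\sqrt{\ln n}$. This is the loss that appears in \cite{JL} and in the study of dominated line metrics \cite{MR}. We show that the projection has a smaller Lipschitz constant after each point has been discarded with small probability.

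To see why, observe a point of $F(\cX)$ in Gaussian noise of size $s$. The mean squared error of the posterior mean, divided by $s^2$, acts as a local dimension. By the relation between information and estimation error \cite{GSV,Verdu}, its integral against $\mathrm{d}s/s$ is at most $\ln n$. We control increments at one distance by the average local dimension over a window of noise levels. This window has logarithmic length about $\frac12\ln\ln n$, which gives the value $2\ln n/\ln\ln n$.

Gaining a factor $\ln\ln n$ by averaging over scales is an idea of Lee and Naor \cite{LN}, who applied it to random partitions. Gaussian projections are combined with local growth estimates in \cite{CNR}. Our last step, which truncates and then corrects the error by iteration, follows the pattern of \cite{HM}.

\head{Lipschitz extension}%
Let $e_n$ be the infimum of the numbers $L$ with the following property: every $1$-Lipschitz map from at most $n$ points of a metric space into a real Hilbert space has an $L$-Lipschitz extension to the whole metric space.

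\begin{corollary}\label{corJL}
As $n\to\infty$,
\[
e_n=\Bigl(\frac{2}{\sqrt\pi}+o(1)\Bigr)\sqrt{\frac{\ln n}{\ln\ln n}} .
\]
\end{corollary}

The upper bound is the new part. For the lower bound, we use the linearization method of \cite{JL,MM} and keep track of its constant.

\section{Conclusion and future work}\label{conc}
In the high-privacy regime, the quantum advantage measures how much more a Lipschitz map can spread out in Hilbert space than on a line. The ratio \eqref{eqY} is this gap for the simplex, and discrete tori asymptotically maximize it among spaces of a given size.

Two questions remain. First, our examples have growing dimension, and we do not know whether $V_\Q/V_\C$ is bounded over all instances in the Euclidean plane, the setting of location privacy. Second, Theorem~\ref{thmOpt} loses its accuracy when $\epsilon$ is large. Theorem~\ref{thmMean} covers one task in that range, but we have no description for general metric spaces.

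\appendix
\section*{Appendices}
\section{Proof of Theorem~\ref{thmOpt}}\label{appA}
Let $\tau$ be a full-rank state with eigenvalues $\tau_i$. For a Hermitian matrix $\delta$ with entries $\delta_{ij}$ in an eigenbasis of $\tau$, set
\[
\|\delta\|_\tau^2=\sum_{i,j}\frac{|\delta_{ij}|^2}{\sqrt{\tau_i\tau_j}}\quad\text{and}\quad
J_\tau[\delta]=\sum_{i,j}\frac{\ln\tau_i-\ln\tau_j}{\tau_i-\tau_j}|\delta_{ij}|^2 .
\]
Quotients are understood by continuity. The form $J_\tau$ is the Bogoliubov--Kubo--Mori metric. Since the logarithmic mean is at least the geometric mean,
\begin{equation}
J_\tau[\delta]\le\|\delta\|_\tau^2=\Tr(Z\sqrt\tau Z\sqrt\tau)\le\|Z\|^2,\qquad Z=\tau^{-1/2}\delta\tau^{-1/2}.\label{eqNorm}
\end{equation}

\begin{lemma}\label{lemDiv}
Let $\rho,\sigma,\tau$ be full-rank states, $\delta=\rho-\sigma$, and $K\ge1$.
\begin{enumerate}
\item If $\rho,\sigma\ge\tau/K$, then $D(\rho\|\sigma)\le\frac K2\|\delta\|_\tau^2$ and $1-\Tr\rho^s\sigma^{1-s}\le\frac K8\|\delta\|_\tau^2$ for all $s\in[0,1]$.
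\item If $\rho,\sigma\le K\tau$, then $D(\rho\|\sigma)\ge\frac1{2K}J_\tau[\delta]$. If also $\delta$ commutes with $\tau$, then $J_\tau[\delta]=\|\delta\|_\tau^2$ and $C(\rho,\sigma)\ge\frac1{8K}\|\delta\|_\tau^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use integral representations as in \cite{LR}. For $0<s<1$, the functions $x\ln x-x+1$ and $1-s+sx-x^s$ equal $\int_0^\infty(x-1)^2(x+t)^{-1}\mathrm{d}\nu(t)$, where $\nu$ has density $t(1+t)^{-2}$ and $\pi^{-1}\sin(\pi s)\,t^s(1+t)^{-2}$, respectively. Expanding in the eigenbases of $\rho$ and $\sigma$ shows that $D(\rho\|\sigma)$ and $1-\Tr\rho^s\sigma^{1-s}$ equal
\[
\int_0^\infty\Tr\bigl[\delta\,(\mathsf L_\rho+t\mathsf R_\sigma)^{-1}(\delta)\bigr]\,\mathrm{d}\nu(t),
\]
where $\mathsf L$ and $\mathsf R$ are left and right multiplication.

Inversion reverses the operator order. Replacing both subscripts by $\tau$ therefore gives an upper bound up to the factor $K$ in case~1, and a lower bound up to the factor $1/K$ in case~2. After symmetrization in $i$ and $j$, the two resulting integrals are $J_\tau[\delta]/2$ and
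\[
\sum_{i,j}\frac{\tau_i+\tau_j-\tau_i^s\tau_j^{1-s}-\tau_i^{1-s}\tau_j^s}{2(\tau_i-\tau_j)^2}|\delta_{ij}|^2
\le\sum_{i,j}\frac{|\delta_{ij}|^2}{2(\sqrt{\tau_i}+\sqrt{\tau_j})^2}\le\frac18\|\delta\|_\tau^2 .
\]
The first inequality is an equality at $s=1/2$. If $\delta$ commutes with $\tau$, only terms with $\tau_i=\tau_j$ occur. In that case the second inequality is an equality and $J_\tau[\delta]=\|\delta\|_\tau^2$. The lemma follows from \eqref{eqNorm} and $-\ln z\ge1-z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmOpt}]
\textbf{Upper bounds.} Let $\vec\rho$ be $\epsilon$-QMDP. Fix $x_0\in\cX$, and set $\tau=\rho_{x_0}$ and $\Delta_x=\tau^{-1/2}\rho_x\tau^{-1/2}$. By \eqref{eqMDP}, we have $e^{-\epsilon}I\le\Delta_x\le e^\epsilon I$ and
\[
\Delta_x-\Delta_{x'}\le(1-e^{-\epsilon\dist(x,x')})\Delta_x\le\epsilon e^\epsilon\dist(x,x')I .
\]
By symmetry, $\|\Delta_x-\Delta_{x'}\|\le\epsilon e^\epsilon\dist(x,x')$. Hence \eqref{eqNorm} shows that
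\[
F(x)=(\epsilon e^\epsilon)^{-1}\tau^{1/4}\Delta_x\tau^{1/4}
\]
is a $1$-Lipschitz map into the Hermitian matrices with the Hilbert--Schmidt norm. If the mechanism is diagonal, then $F$ is a line mixture with weights $\tau_i$.

Let $p,p'$ be distributions and put $b=\epsilon^2|F(p)-F(p')|^2$. Lemma~\ref{lemDiv} with $K=e^\epsilon$ gives
\[
D(\rho_p\|\rho_{p'})\le e^{3\epsilon}b/2\quad\text{and}\quad 1-e^{-C(\rho_p,\rho_{p'})}\le e^{3\epsilon}b/8 .
\]
Since $\rho_p\ge e^{-\epsilon}\rho_{p'}$ and $t\mapsto t^s$ is operator monotone, $C(\rho_p,\rho_{p'})\le\epsilon$. The inequality $c\le e^c(1-e^{-c})$ now yields $C(\rho_p,\rho_{p'})\le e^{4\epsilon}b/8$. Thus $\Phi(\vec\rho)\le e^{4\epsilon}\epsilon^2\Phi^{(2)}(F)$.

\textbf{Lower bounds.} Let $\vec\sigma$ be the mechanism \eqref{eqCliff} or \eqref{eqBin}, and let $\tau$ be the state obtained by putting $a=0$ there. Then $\tau$ commutes with every $\sigma_x$, and
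\[
\sigma_x\le e^\epsilon\tau,\qquad\|\sigma_p-\sigma_{p'}\|_\tau^2=a^2|F(p)-F(p')|^2 .
\]
Since $a\ge e^{-\epsilon}\epsilon$, Lemma~\ref{lemDiv} gives $\Phi(\vec\sigma)\ge e^{-3\epsilon}\epsilon^2\Phi^{(2)}(F)$.
\end{proof}

\section{Proof of Theorem~\ref{thmRep}}\label{appB}
The theorem concerns spaces with at most $n$ points, so we may assume that $n$ exceeds a large absolute constant. Put
\[
\ell=\ln n\quad\text{and}\quad u=\ln\ell .
\]
Every $o(1)$ in this appendix depends only on $n$. We use the following standard facts.
\begin{itemize}
\item A $\lambda$-Lipschitz real function $f$ on a subset of a metric space has the $\lambda$-Lipschitz extension $y\mapsto\inf_z(f(z)+\lambda\dist(y,z))$. This is McShane's formula.
\item If $W\colon\R^k\to\R$ is $L$-Lipschitz, then $\mathbb P(|W(g)-\E W(g)|>Lt)\le2e^{-t^2/2}$ \cite{Ledoux}.
\item For a closed set $G\subset\R^k$, we have $\mathbb P(g\in G)\,\mathbb P(\dist(g,G)>t)\le e^{-t^2/4}$ \cite{Maurey}.
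\item For a square-integrable real random variable $\xi$, Bessel's inequality gives $|\E[\xi g]|^2\le\E\xi^2$.
\end{itemize}

Let $Y\subset\R^k$ have at most $n$ points. For $x\in Y$ and $s>0$, define the convex function
\[
\psi_{x,s}(g)=\ln\sum_{z\in Y}\exp\Bigl(\frac{g\cdot(z-x)}{s}-\frac{|z-x|^2}{2s^2}\Bigr).
\]
Also define the closed, convex, symmetric set
\[
\Omega=\{g:\ |g\cdot(z-z')|\le3\sqrt\ell\,|z-z'|\ \text{ for all }z,z'\in Y\}.
\]
A union bound gives $\mathbb P(g\notin\Omega)\le n^2e^{-9\ell/2}\le1/n$.

\begin{lemma}\label{lemPsi}
Let $x,y\in Y$ and $v=y-x$. Then
\begin{gather}
g\cdot v=s\psi_{x,s}(g+v/s)-s\psi_{y,s}(g)-\frac{|v|^2}{2s},\label{eqShift}\\
\int_0^\infty\E|\nabla\psi_{x,s}(g)|^2\,\frac{\mathrm{d}s}{s}\le\ell,\label{eqInt}\\
|\nabla\psi_{x,s}(g)|\le7\sqrt\ell\qquad(g\in\Omega).\label{eqGrad}
\end{gather}
\end{lemma}
\begin{proof}
Substituting $z-y=(z-x)-v$ in the definition of $\psi_{y,s}$ gives \eqref{eqShift}.

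Write $\psi=\psi_{x,s}$ and $\zeta=(z-x)/s$. Let $\langle\cdot\rangle$ denote the average over $z$ with probabilities proportional to the summands defining $\psi$. Then
\[
\nabla\psi=\langle\zeta\rangle,\qquad
\Delta\psi=\langle|\zeta|^2\rangle-|\nabla\psi|^2,\qquad
s\,\partial_s\psi=\langle|\zeta|^2\rangle-g\cdot\nabla\psi,
\]
where $\Delta$ is the Laplacian. Gaussian integration by parts gives $\E[g\cdot\nabla\psi]=\E\Delta\psi$, and hence
\[
s\,\partial_s\E\psi=\E|\nabla\psi|^2 .
\]
The summand $z=x$ shows that $\psi\ge0$. Every summand has expectation one, so $\E\psi\le\ell$ by Jensen's inequality. Integrating in $s$ proves \eqref{eqInt}.

Finally, $\psi$ equals $\langle g\cdot\zeta-|\zeta|^2/2\rangle$ plus the entropy of the above probabilities, and this entropy is at most $\ell$. For $g\in\Omega$, the number $b=\langle|\zeta|\rangle$ therefore satisfies $0\le3\sqrt\ell\,b-b^2/2+\ell$. Thus $|\nabla\psi|\le b\le(3+\sqrt{11})\sqrt\ell$, which proves \eqref{eqGrad}.
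\end{proof}

The \textit{aspect ratio} of $Y$ is the ratio of its largest distance to its smallest nonzero distance. The next lemma is the core of the proof.

\begin{lemma}\label{lemGood}
There is a number $\lambda=(1+o(1))\sqrt{2\ell/u}$ with the following property. If $Y$ has aspect ratio at most $\exp(\ell^3)$, then there is a subset $U=U(g)\subset Y$, depending measurably on $g$, such that
\begin{enumerate}
\item $\mathbb P(x\notin U)\le\ell^{-3}$ for every $x\in Y$;
\item $|g\cdot(y-x)|\le\lambda|y-x|$ for all $x,y\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Averaging over scales.} Let $\mathcal R$ be the set of $r\in2^{\mathbb Z}$ for which some distance in $Y$ lies in $(r/2,r]$. Then $|\mathcal R|\le2\ell^3$. For $r\in\mathcal R$, put
\[
s_-=\frac{ru}{\sqrt\ell},\qquad s_+=\frac{r}{u^2},\qquad L_r=7\sqrt\ell\,s_+ .
\]
Let $\kappa_r$ be the probability measure on $[s_-,s_+]$ proportional to $\mathrm{d}s/s$, and define
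\[
W_{x,r}(g)=\int s\,\psi_{x,s}(g)\,\mathrm{d}\kappa_r(s),\qquad
H_{x,r}(g)=\int|\nabla\psi_{x,s}(g)|\,\mathrm{d}\kappa_r(s).
\]
By \eqref{eqInt} and the Cauchy--Schwarz inequality,
\[
\E H_{x,r}^2\le d_*:=\frac{\ell}{\ln(s_+/s_-)}=\frac{\ell}{u/2-3\ln u}.
\]
By Markov's inequality, the closed set
\[
G_{x,r}=\{g\in\Omega:\ H_{x,r}(g)^2\le(1+1/u)\,d_*\}
\]
has probability at least $1/(u+1)-1/n\ge1/(2u)$.

By \eqref{eqGrad} and the convexity of $\Omega$, the function $W_{x,r}$ is $L_r$-Lipschitz on $\Omega$. Extend its restriction to $\Omega$ to an $L_r$-Lipschitz function on $\R^k$, and let $w_{x,r}$ be the Gaussian mean of this extension.

\textbf{Definition of $U$.} Put $x$ in $U$ if $g\in\Omega$ and, for all $r\in\mathcal R$ and both $h\in\{g,-g\}$,
\begin{equation}
|W_{x,r}(h)-w_{x,r}|\le uL_r\quad\text{and}\quad\dist(h,G_{x,r})\le u .\label{eqGood}
\end{equation}
The two concentration inequalities give
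\[
\mathbb P(x\notin U)\le\frac1n+4\ell^3\bigl(2e^{-u^2/2}+2ue^{-u^2/4}\bigr).
\]
Since $\ell=e^u$, this is at most $\ell^{-3}$ for large $n$.

\textbf{Increments on $U$.} Let $x,y\in U$ be distinct, and choose $r\in\mathcal R$ with $r/2<|y-x|\le r$. Name the two points so that $w_{x,r}\ge w_{y,r}$, and put $v=y-x$. Fix $h\in\{g,-g\}$, and choose $h_0\in G_{x,r}$ with $|h-h_0|\le u$. Convexity gives
\[
s\psi_{x,s}(h+v/s)\ge s\psi_{x,s}(h_0)-|\nabla\psi_{x,s}(h_0)|\,(su+|v|).
\]
Insert this into \eqref{eqShift}, integrate against $\kappa_r$, and use \eqref{eqGrad} at $h_0$. We obtain
\[
h\cdot v\ge W_{x,r}(h_0)-W_{y,r}(h)-uL_r-H_{x,r}(h_0)|v|-\frac{|v|^2}{2s_-}.
\]
Both $h$ and $h_0$ lie in $\Omega$. Hence \eqref{eqGood} yields
\[
W_{x,r}(h_0)\ge w_{x,r}-2uL_r\quad\text{and}\quad W_{y,r}(h)\le w_{y,r}+uL_r .
\]
Moreover, $4uL_r=28\sqrt\ell\,r/u\le56\sqrt\ell\,|v|/u$ and $|v|/(2s_-)\le\sqrt\ell/u$. Therefore $h\cdot v\ge-\lambda|v|$, where
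\[
\lambda=\sqrt{(1+1/u)\,d_*}+\frac{57\sqrt\ell}{u}=(1+o(1))\sqrt{\frac{2\ell}{u}} .
\]
This holds for both $h=g$ and $h=-g$, which proves the second assertion.
\end{proof}

We next remove the restriction on the aspect ratio without changing the leading constant.

\begin{lemma}\label{lemSplit}
Let $|\cX|\le n$, $k\le n$, and $F\colon\cX\to\R^k$. Up to an additive constant, $F$ is a finite sum of maps $F_\alpha\colon\cX\to\R^k$ whose images have aspect ratio at most $\exp(\ell^3)$ and which satisfy
\[
\sum_\alpha|F_\alpha(x)-F_\alpha(y)|\le(1+2/\ell)\,|F(x)-F(y)|\qquad(x,y\in\cX).
\]
\end{lemma}
\begin{proof}
Sort the distinct values of each coordinate of $F$, and call the intervals between consecutive values \textit{gaps}. There are at most $n^2$ gaps in total. Say that a positive length has class $j\in\mathbb Z$ if it lies in $[n^{3j},n^{3j+3})$. For $\alpha\subset\mathbb Z$, let $F^\alpha_i(x)$ be the total length of the gaps of coordinate $i$ that lie below $F_i(x)$ and have class in $\alpha$.

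Put $B=\lceil\ell\rceil$. Let $\alpha$ range over the sets of $B$ consecutive integers, set $F_\alpha=F^\alpha/B$, and discard the zero maps. Each class belongs to exactly $B$ of these sets, so $\sum_\alpha F_\alpha-F$ is constant.

Each coordinate of $F^\alpha(x)-F^\alpha(y)$ is, up to sign, a sum of lengths of gaps with class in $\alpha$. If $j=\min\alpha$, the nonzero distances in $F^\alpha(\cX)$ therefore lie between $n^{3j}$ and $n^{3j+3B+2}$. The aspect ratio is thus at most $n^{3B+2}\le\exp(\ell^3)$.

Fix $x,y$ and put $\delta=|F(x)-F(y)|$. Coordinatewise comparison gives $|F^\alpha(x)-F^\alpha(y)|\le\delta$ for every $\alpha$, so we may assume $\delta>0$. Let $j_0$ be the class of $\delta$. Every gap between a coordinate of $F(x)$ and the same coordinate of $F(y)$ has class at most $j_0$.

Exactly $B+1$ sets $\alpha$ meet $\{j_0-1,j_0\}$, and they contribute at most $(1+1/B)\delta$ to the sum. The other sets involve only gaps of class at most $j_0-2$. These gaps have total length at most $n^2\cdot\delta n^{-3}$, and each is counted at most $B$ times with weight $1/B$. The sum is therefore at most $(1+1/B+1/n)\delta$.
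\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRep}]
Fix $x_0\in\cX$. We may assume $F(x_0)=0$, since a constant vector $c$ is represented by the constant function $g\cdot c$. We may also assume $k\le n$, by letting $f_g$ depend only on the projection of $g$ onto the span of $F(\cX)$.

Decompose $F$ by Lemma~\ref{lemSplit}, and apply Lemma~\ref{lemGood} to each set $Y=F_\alpha(\cX)$, always with the same $g$. Let $\varphi_{\alpha,g}\colon Y\to\R$ be the $\lambda$-Lipschitz McShane extension of $y\mapsto g\cdot y$ from $U$, or zero if $U$ is empty. Put
\[
T_\alpha(y)=y-\E[\varphi_{\alpha,g}(y)g]=\E[(g\cdot y-\varphi_{\alpha,g}(y))g].
\]
For $y,y'\in Y$, the scalar factor in the last expression vanishes at both points outside an event of probability at most $\beta=2\ell^{-3}$. The Bessel and Cauchy--Schwarz inequalities give
\[
|T_\alpha(y)-T_\alpha(y')|\le\bigl((3\beta)^{1/4}+\lambda\sqrt\beta\bigr)|y-y'| ,
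\]
and the coefficient is $o(1)$.

Define
\[
f^{(0)}_g(x)=\sum_\alpha\bigl(\varphi_{\alpha,g}(F_\alpha(x))-\varphi_{\alpha,g}(F_\alpha(x_0))\bigr).
\]
By Lemma~\ref{lemSplit}, this function is $(1+2/\ell)\lambda$-Lipschitz. The residual $F-\E[f_g^{(0)}g]$ vanishes at $x_0$ and differs from $\sum_\alpha T_\alpha\circ F_\alpha$ by a constant. It is therefore $\eta$-Lipschitz, where $\eta=(1+2/\ell)((3\beta)^{1/4}+\lambda\sqrt\beta)=o(1)$.

Apply the same construction to the residual divided by $\eta$, and repeat, to obtain $f_g^{(1)},f_g^{(2)},\ldots$. All these functions vanish at $x_0$ and have the same Lipschitz bound, so $f_g=\sum_{j\ge0}\eta^jf_g^{(j)}$ converges uniformly. The sum satisfies $F=\E[f_gg]$ and has Lipschitz constant at most $\lambda_n:=(1+2/\ell)\lambda/(1-\eta)$.
\end{proof}

\section{Proofs of Theorem~\ref{thmMain} and Corollary~\ref{corJL}}\label{appC}
\begin{proof}[Proof of Theorem~\ref{thmMain}]
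\textbf{Upper bound.} Let $F$ be $1$-Lipschitz. Take $f_g$ from Theorem~\ref{thmRep} and put $\tilde f_g=(f_g-f_g(x_0))/\lambda_n$. For all distributions $p,p'$, Bessel's inequality gives
\[
|F(p)-F(p')|^2\le\lambda_n^2\,\E\bigl(\tilde f_g(p)-\tilde f_g(p')\bigr)^2 .
\]
Regard functions on $\cX$ as column vectors. The matrices $ff^\top$, where $f$ is $1$-Lipschitz and $f(x_0)=0$, form a compact set. Hence $\E\tilde f_g\tilde f_g^\top$ is a finite convex combination of them. The corresponding line mixture $F'$ satisfies $|F(p)-F(p')|\le\lambda_n|F'(p)-F'(p')|$ for all $p,p'$. Thus $V_\Q(\Phi)\le\lambda_n^2V_\C(\Phi)$.

\textbf{Lower bound.} For large $d$, put $q=\lceil\sqrt d\ln d\rceil$ and
\[
\cX=\{z\in\mathbb C^d:\ z_1^q=\cdots=z_d^q=1\}\subset\R^{2d}.
\]
The ratio $V_\Q/V_\C$ is invariant under rescaling the metric, so we compute with the unscaled Euclidean metric.

Let $f\colon\cX\to\R$ be $1$-Lipschitz, and extend it to $\R^{2d}$ by McShane's formula. The product of $d$ unit circles has Poincar\'e constant one, so $f$ has variance at most one on it. Rounding each coordinate to the nearest $q$th root of unity moves a point by at most $\pi\sqrt d/q$ and produces the uniform distribution on $\cX$. The variance of $f$ on $\cX$ is therefore at most
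\[
v=(1+\pi\sqrt d/q)^2=1+o(1).
\]

Take the point masses as hypotheses. Every line mixture satisfies $A^{(2)}\le\chi^{(2)}\le v/2$. The identity map has $A^{(2)}=\chi^{(2)}=d/2$. For $\chi$ and $A$, the ratio is thus at least $d/v$.

For $S$, let $x_1,\ldots,x_{2d}$ be the real coordinates of $x\in\cX$, and take $p_i(x)=(1+x_i)/|\cX|$ for $i\in[2d]$. Under the uniform distribution, the functions $\sqrt2x_i$ are orthonormal and have mean zero. The identity map sends $p_i$ to half of the $i$th basis vector, so it has $S^{(2)}=1/16$.

For a $1$-Lipschitz $f$, the numbers $c_i=|\cX|^{-1}\sum_xf(x)x_i$ satisfy $\sum_ic_i^2\le v/2$. Hence the average of $(f(p_i)-f(p_j))^2=(c_i-c_j)^2$ over $i\ne j$ is at most $v/(2d-1)$. This bound on the average passes to line mixtures. The ratio for $S$ is therefore at least $(d-1/2)/v$.

Finally, $\ln|\cX|=d\ln q=(1/2+o(1))\,d\ln d$. The largest $d$ with $|\cX|\le n$ is $(2+o(1))\ln n/\ln\ln n$.
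\end{proof}

\begin{proof}[Proof of Corollary~\ref{corJL}]
\textbf{Upper bound.} The given map has finite-dimensional range, so Theorem~\ref{thmRep} applies. Extend each $f_g$ by McShane's formula, and define $F=\E[f_gg]$ on the whole space. For every unit vector $e$,
\[
e\cdot(F(z)-F(z'))\le\lambda_n\dist(z,z')\,\E|e\cdot g|=\sqrt{2/\pi}\,\lambda_n\dist(z,z').
\]
Thus $e_n\le\sqrt{2/\pi}\,\lambda_n$.

\textbf{Lower bound.} For large $d$, choose a linear map $\iota\colon\R^d\to\ell_\infty^M$ with $|x|\le\|\iota x\|_\infty\le(1+1/d)|x|$. Put $\delta=1/\ln d$. Let $Y$ be a maximal $\delta$-separated subset of the ball of radius $2\sqrt d$ in $\R^d$. A volume comparison gives
\[
\ln|Y|\le d\ln(1+4\sqrt d/\delta)=(1/2+o(1))\,d\ln d .
\]
We can therefore take $d=(2+o(1))\ln n/\ln\ln n$ with $|Y|\le n$.

Suppose that $T\colon\ell_\infty^M\to\R^d$ is an $L$-Lipschitz extension of the $1$-Lipschitz map $\iota y\mapsto y$ on $\iota Y$. It suffices to show that $L\ge(1-o(1))\sqrt{2d/\pi}$, so assume $L\le\sqrt d$. By convolution, we may make $T$ smooth and $L$-Lipschitz while changing its values by at most $\delta$. Comparison with a nearest point of $Y$ gives
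\[
|T(\iota x)-x|\le(2L+2)\bigl(\delta+\max\{0,|x|-2\sqrt d\}\bigr)\qquad(x\in\R^d).
\]
Let $P\colon\ell_\infty^M\to\R^d$ be the expected derivative of $T$ at $\iota g$. It has norm at most $L$. Gaussian integration by parts and the last display give
\[
\Tr(P\iota)=\E[g\cdot T(\iota g)]=d-o(d).
\]
The real little Grothendieck inequality \cite{Pisier} states that $\sum_i|Pw_i|^2\le\frac\pi2\|P\|^2\max_j\sum_iw_i(j)^2$ for all vectors $w_i\in\ell_\infty^M$. Apply it to the columns of $\iota$. It shows that $P\iota$ has Hilbert--Schmidt norm at most $\sqrt{\pi/2}\,L(1+1/d)$. Hence $d-o(d)\le\sqrt{\pi d/2}\,L(1+1/d)$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thmMean}}\label{appD}
The estimator $\hat\theta=0$ shows that both risks are at most one.

\head{Classical upper bounds}%
Adding noise with density proportional to $e^{-\epsilon|z|}$ satisfies the privacy constraint, and this noise has second moment $d(d+1)/\epsilon^2$. Quantizing the output to a finite alphabet changes the risk by an arbitrarily small amount. Averaging the messages gives
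\[
R_\C\le\frac{d(d+1)}{N\epsilon^2}+\frac1N .
\]
Alternatively, use \eqref{eqBin} with $f_j(x)=x_j$ and $w_j=1/d$. Then $db/a$ times the $j$th basis vector is an unbiased estimate of $x$, so $R_\C\le d^2(1+\epsilon)^2/(N\epsilon^2)$.

\head{Quantum upper bound}%
Put $k=\lceil\epsilon\rceil$, $a=\epsilon/(k+\epsilon)$, and $M=Nk$. A provider with value $x$ sends $k$ copies of $(I+a\gamma(x))/\Tr I$. Each copy is $(\epsilon/k)$-QMDP by Section~\ref{mech}, so the whole message is $\epsilon$-QMDP. Condition on the data, and let $\bar x$ be their empirical mean.

Let $O_j$ be the sum of $\gamma_j$ over the $M$ systems, and put $\sigma^2=\sqrt{Md}$. As in quantum local asymptotic normality \cite{GK}, these collective observables can be measured together approximately. For $j=1,\ldots,d$ in turn, the collector obtains $y_j\in\R$ from the instrument with Kraus operators
\[
(2\pi\sigma^2)^{-1/4}\exp\bigl(-(y_j-O_j)^2/(4\sigma^2)\bigr).
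\]
The first two moments of $y_j$ are the expectations of $O_j$ and $O_j^2+\sigma^2I$ in the incoming state. If the outcome is ignored, the instrument multiplies matrix entries between eigenvalues $\alpha,\beta$ of $O_j$ by $e^{-(\alpha-\beta)^2/(8\sigma^2)}$. This is conjugation by $U_j^{\otimes M}$, averaged over $\phi_j$, where $U_j=e^{\mathrm i\phi_j\gamma_j/2}$ and $\phi_j$ is centered Gaussian with variance $\sigma^{-2}$.

To compute the moments of $y_j$, we may thus replace $\gamma_j$ on each system by the Hermitian unitary
\[
B=U_1^\dag\cdots U_{j-1}^\dag\gamma_jU_{j-1}\cdots U_1,
\]
with independent angles. Conjugation by $U_i$ either fixes a monomial $w$ not containing $\gamma_i$ or sends it to $w(\cos\phi_i+\mathrm i\gamma_i\sin\phi_i)$. Hence $B$ equals $c_j\gamma_j$ plus monomials of degree at least two, where $c_j=\prod_{i<j}\cos\phi_i$. The latter monomials have expectation zero in every message. For fixed angles the $M$ systems are independent, so
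\[
\E y_j=Ma\bar x_j\,\E c_j\quad\text{and}\quad
\E y_j^2\le\sigma^2+M+(Ma\bar x_j)^2\,\E c_j^2 .
\]
Here $\E c_j=e^{-(j-1)/(2\sigma^2)}$ and
\[
\E c_j^2/(\E c_j)^2=\cosh(\sigma^{-2})^{j-1}\le e^{d/(2\sigma^4)}\le1+1/M .
\]
The estimator $\hat\theta_j=y_j/(Ma\,\E c_j)$ is unbiased for $\bar x_j$. Summing the variances and adding the sampling error gives
\begin{equation}
R_\Q\le\frac{d(1+\sigma^2/M)e^{d/\sigma^2}}{Ma^2}+\frac1M+\frac1N
\le\frac{d(k+\epsilon)^2}{Nk\epsilon^2}\,e^{2\sqrt{d/M}}+\frac2N .\label{eqUp}
\end{equation}
If $M\ge d$ and $\epsilon\le d$, this is $O(d(1+\epsilon)/(N\epsilon^2))$. If $M<d$, then $d(1+\epsilon)/(N\epsilon^2)\ge1$, and the trivial bound suffices.

\head{Lower bounds}%
We use the van Trees inequality \cite{GL} with a product of squared-cosine priors. Suppose that a parameter ranges over a cube of side $b$ in $\R^d$, the outcome densities are Lipschitz in it, and the Fisher information matrix has trace at most $\mathcal I$ almost everywhere. Then every estimator has Bayes squared error at least
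\begin{equation}
\frac{d^2}{\mathcal I+4\pi^2d/b^2}.\label{eqVT}
\end{equation}
The prior is fixed, so we may condition on the shared randomness. For quantum protocols, we also use that $J$ is additive over product families and bounds the Fisher information of every measurement \cite{Petz}.

First let $P$ be the point mass at $\theta\in[-d^{-1/2},d^{-1/2}]^d$. The log-likelihood of a classical message is $\epsilon$-Lipschitz in $\theta$, even given the earlier messages. The chain rule for Fisher information gives $\mathcal I\le N\epsilon^2$. For a quantum message, \eqref{eqMDP} gives $-\epsilon\rho_\theta\le\partial_i\rho_\theta\le\epsilon\rho_\theta$ almost everywhere. Hence $J_{\rho_\theta}[\partial_i\rho_\theta]\le\epsilon^2$ by \eqref{eqNorm}, and $\mathcal I\le Nd\epsilon^2$. We conclude that
\begin{equation}
R_\C\ge\frac{d^2}{N\epsilon^2+\pi^2d^2}\quad\text{and}\quad R_\Q\ge\frac{d}{N\epsilon^2+\pi^2d}.\label{eqLow}
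\end{equation}

For larger $\epsilon$, we use an information bound in the spirit of \cite{DR}. Let $X$ have independent coordinates $X_i\in\{\pm d^{-1/2}\}$ with means $t_i/\sqrt d$, where $t\in[-1/2,1/2]^d$. Fix a provider. Let $\bar\rho$ be the average state of the message, and let $\rho_{i,\pm}$ be its state conditioned on the sign of $X_i$. Then
\[
\rho_{i,\pm}\le4\bar\rho\quad\text{and}\quad\rho_{i,\pm}-\bar\rho=\pm(1\mp t_i)\,\partial_i\bar\rho,
\]
where $\partial_i=\partial/\partial t_i$. By Lemma~\ref{lemDiv}, the Holevo information $\chi_i$ between $X_i$ and the message satisfies
\[
\chi_i=\sum_\pm\frac{1\pm t_i}{2}D(\rho_{i,\pm}\|\bar\rho)\ge\frac{1-t_i^2}{8}J_{\bar\rho}[\partial_i\bar\rho]\ge\frac3{32}J_{\bar\rho}[\partial_i\bar\rho].
\]
Since the $X_i$ are independent, the chain rule and strong subadditivity give $\sum_i\chi_i\le\E D(\rho_X\|\bar\rho)$. This is at most $2\epsilon$, because $\rho_x\le e^{2\epsilon}\bar\rho$. Thus $\mathcal I\le22N\epsilon$ for the parameter $t=\sqrt d\,\theta$, and \eqref{eqVT} yields
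\[
R_\Q\ge\frac{d}{22N\epsilon+4\pi^2d}.
\]
Together with \eqref{eqLow}, this matches the upper bounds up to absolute constants. The two limits follow from \eqref{eqLow}, the second classical upper bound, and \eqref{eqUp} with $k=1$.\qed

\end{document}
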